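# Private $k$-Means Coresets: A Nearly Tight Computational Lower Bound from Ring-SIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of privately computing a Euclidean $k$-means coreset with nonnegative weights and multiplicative error $1+\alpha$. Let $D=\alpha^{-2}\log k$. Assuming that Ring-SIS requires nearly exponential time, we show that as $\alpha\to0$, for every $k\ge2$, the running time or the additive error of any differentially private algorithm must be $2^{D^{1-o(1)}}$. This holds already in dimension $\lceil D\rceil$. The bound is tight up to the $o(1)$: we give a polynomial time algorithm with additive error $2^{O(D)}=k^{O(1/\alpha^2)}$ times $\mathrm{poly}(d,\log n)/\varepsilon$. It also runs in the local model, with an extra factor of $\sqrt n$ in the error.

Two unconditional results complement the lower bound. First, for every small fixed $\alpha$ and all large $k$, $d$ and $n$, purely private local protocols need additive error $k^{\tilde\Omega(\alpha^{-2/3})}\sqrt n$, even with unlimited interaction and computation. Second, nonnegativity is essential: for two centers in the unit ball, negative weights allow an efficient algorithm to beat our computational lower bound.

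## 1 Introduction

In the Euclidean $k$-means problem we are given a database $S=(x_1,\dots,x_n)$ of points in the unit ball of $\mathbb R^d$. We look for a set $C$ of $k$ centers that minimizes
$$\mathrm{cost}_S(C)=\sum_{i=1}^n \mathrm{dist}(x_i,C)^2 .$$
An analyst usually wants more than one solution. She may want to compare heuristics, restrict the locations of the centers, or merge $S$ with other data. When $S$ is sensitive, each new computation consumes more privacy budget. Feldman, Fiat, Kaplan and Nissim [14] therefore proposed to publish one differentially private weighted set that can replace $S$ for every choice of centers.

**Definition 1.1.** *A finite set $P\subseteq\mathbb R^d$ with nonnegative weights is a $(k,\alpha,\eta)$-coreset of $S$ if for every nonempty set $C$ of at most $k$ centers,*
$$|\mathrm{cost}_P(C)-\mathrm{cost}_S(C)|\le\alpha\cdot\mathrm{cost}_S(C)+\eta .$$

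If running time is ignored, private coresets are cheap. Error $\eta=\alpha n$ is attainable once $n\ge\mathrm{poly}(k,d,1/\alpha,1/\varepsilon)$ [5, 14]. The efficient constructions of [14, 17] instead have additive error exponential in $d$. Kaplan and Stemmer [19] obtained polynomial time and polynomial additive error, with a large constant multiplicative error. This leaves the question of what it costs to bring that constant down to $1+\alpha$.

We show that the answer is governed by the parameter
$$D=\frac{\log k}{\alpha^2}.$$
Our main result is the following lower bound. It assumes that the Ring-SIS problem from lattice cryptography requires nearly exponential time (Assumption 2.3).

**Theorem 1.2.** *Suppose that Assumption 2.3 holds. For every $\zeta\in(0,1)$ there is $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $k\ge2$, and let $n,d\le 2^{D^{1-\zeta}}$ with $d\ge D$. Then no $(1,\frac1{3n})$-differentially private algorithm with running time $2^{D^{1-\zeta}}$ outputs, on every database, a $(k,\alpha,\alpha n)$-coreset with probability $2/3$. This holds even if accuracy is required only for centers in the unit ball.*

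The next theorem shows that $D$ is the right parameter.

**Theorem 1.3.** *Let $k\ge 2$, $\alpha\le\frac12$ and $\varepsilon\le1$. There is an $\varepsilon$-differentially private algorithm that outputs, with probability $2/3$, a $(k,\alpha,\eta)$-coreset with*
$$\eta=k^{O(1/\alpha^2)}\cdot\mathrm{poly}(d,\log n)/\varepsilon .$$
*There is also a two-round $\varepsilon$-locally private protocol whose additive error is $\sqrt n$ times this bound. Both run in time $\mathrm{poly}(n,d)$, with an exponent independent of $\alpha$ and $k$.*

**Corollary 1.4.** *Under Assumption 2.3, the following hold for $(1,\frac1{3n})$-differentially private algorithms.*

1. *Fix $\zeta\in(0,1)$ and $A\ge1$, and let $F=2^{\alpha^{-A}}k^{\alpha^{-2+\zeta}}$. No algorithm computes $(k,\alpha,Fd^An^{1-\zeta})$-coresets in time $F\cdot(nd)^A$ for all $k,\alpha,n,d$.*
2. *Fix $k\ge2$ and let $d=\lceil\log^2n\rceil$. In time $\mathrm{poly}(n)$, a $(k,\alpha,\alpha n)$-coreset can be computed for $\alpha=O(1/\sqrt{\log n})$, but not for $\alpha=(\log n)^{-1/2-\zeta}$ with any constant $\zeta>0$.*

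So the error of efficient algorithms decays essentially as $1/\sqrt{\log n}$, while that of inefficient algorithms decays polynomially in $n$. See Table 1 for a comparison with earlier results.

Theorem 1.2 has two limitations. It does not exclude a smaller additive error in time $k^{O(1/\alpha^2)}$. It also loses a factor $D^{o(1)}$ in the exponent. That loss is $\alpha^{-o(1)}$ when $\log k\le\mathrm{poly}(1/\alpha)$, but it makes the theorem uninformative when $\alpha$ is fixed and $k\to\infty$.

| Reference | Model | Multiplicative error | Additive error | Time |
|---|---|---|---|---|
| Feldman et al. [14] | DP | $1+\alpha$ | $O_\alpha(kd)$ | exponential |
| Kaplan and Stemmer [19] | DP | $O(1)$ | $\mathrm{poly}(k,d)$ | polynomial |
| Ghazi et al. [17] | DP | $1+\alpha$ | $k^22^{O_\alpha(d)}$ | $2^{O_\alpha(d)}\mathrm{poly}(n)$ |
| **Theorem 1.3** | DP | $1+\alpha$ | $2^{O(D)}\mathrm{poly}(d)$ | polynomial |
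| **Theorem 1.2** (conditional) | DP | $1+\alpha$ | $\alpha n$ is impossible | $2^{D^{1-\zeta}}$ |
| Kaplan and Stemmer [19] | LDP | $O(1)$ | $\mathrm{poly}(k,d)\,n^{0.67}$ | polynomial |
| Chang et al. [7] | LDP | $1+\alpha$ | $k2^{O_\alpha(d)}\sqrt n$ | $2^{O_\alpha(d)}\mathrm{poly}(n)$ |
| **Theorem 1.3** | LDP | $1+\alpha$ | $2^{O(D)}\mathrm{poly}(d)\sqrt n$ | polynomial |
| **Theorem 1.5** (large $k,d,n$) | LDP | $1+\alpha$ | at least $k^{\tilde\Omega(\alpha^{-2/3})}\sqrt n$ | any |

**Table 1**: Private coresets for Euclidean $k$-means in the centralized (DP) and local (LDP) models. We omit $\varepsilon$ and logarithmic factors. The lower bounds are for small $\alpha$.

### 1.1 Locally private coresets

In the local model we prove a lower bound that needs no assumption and applies to fixed $\alpha$. It holds for every kind of summary, including sets with negative weights.

**Theorem 1.5.** *There is $c>0$ such that the following holds for all sufficiently small $\alpha$, all $k\ge k_0(\alpha)$, $d\ge\alpha^{-2/3}\log k$, $n\ge80/\alpha^2$ and $\varepsilon\le1$. Suppose that a fully interactive $\varepsilon$-locally private protocol outputs a function $F$. Suppose that on every database, with probability $2/3$, we have $|F(C)-\mathrm{cost}_S(C)|\le\alpha\,\mathrm{cost}_S(C)+\eta$ for all sets $C$ of at most $k$ centers. Then*
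$$\eta\ge\alpha\cdot\min\left\{n,\;k^{c\,\alpha^{-2/3}/\log(1/\alpha)}\cdot\frac{\sqrt n}{\varepsilon}\right\}.$$

Together with Theorem 1.3, this shows that the best exponent of $k$ is $(1/\alpha)^{\Theta(1)}$. We do not close the gap between $2/3$ and $2$ for computationally unbounded protocols.

### 1.2 Negative weights

The definition in [19] permits negative weights. Its authors keep them in their local protocol, because rounding them up to zero would worsen their error bound. We show that the two definitions have different computational power.

**Theorem 1.6.** *Let $n$ be large and $d\le n^{1/10}$. There is a polynomial time, one-round, $(1,\frac1{3n})$-locally private protocol that outputs a set $P$ with real weights. With probability $2/3$, every set $C$ of at most two centers in the unit ball satisfies $|\mathrm{cost}_P(C)-\mathrm{cost}_S(C)|=O(n\log\log n/\log n)$.*

By Theorem 1.2, under Assumption 2.3 this accuracy is impossible with nonnegative weights when $d\ge\log^2 n$, even for a trusted curator.

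### 1.3 Earlier work

Dwork et al. [13] used digital signatures to show that private synthetic data can be hard to generate. Ullman and Vadhan [29] added PCPs, which made the hard queries as simple as two-way marginals. With short PCPs and strong enough signatures, their method gives hardness nearly exponential in the dimension. Our lower bound follows their outline.

The closest work is that of Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi [16], who proved the first computational lower bounds for private coresets. Assuming one-way functions, they rule out polynomial time for some constant $\alpha$ in $\ell_\infty$, and for $\alpha=\Theta(1/d^2)$ in Euclidean space. Under a stronger assumption, Theorem 1.2 gives nearly exponential hardness already at $\alpha=\sqrt{(\log k)/d}$, and Theorem 1.3 shows that this threshold is essentially correct.

Factors of the form $k^{O_\alpha(1)}$ also appear in private algorithms that output a single clustering [7, 9, 17]. These algorithms build a coreset of a random projection of the data, which is not a coreset in the original space. For locally private clustering, Stemmer [27] proved a lower bound of $\Omega(\sqrt n)$ on the additive error.

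### 1.4 Our techniques

**Testing many clauses at once.** Embed the assignments of a formula with $M$ clauses as unit vectors. Two centers can test one clause, with a signal of order $1/\sqrt M$. The sum of $\log k$ such tests is a maximum of $k$ affine functions, so $k$ centers can evaluate it. The signal of the sum grows by a factor $\log k$, while its gradient grows only by $\sqrt{\log k}$. A coreset therefore notices violated clauses whenever $M\ll D$. Nonnegativity then forces one of its points to encode a nearly satisfying assignment.

We apply this to a formula whose assignments encode lattice signatures, one for each user. Because the messages are just $1,\dots,n$, the puncturing technique of Agrawal, Boneh and Boyen [3] and the sampler of Lyubashevsky and Wichs [22] suffice. They keep the formula nearly linear in the security parameter.

**The algorithm.** Feldman, Schmidt and Sohler [15] observed that a cell which gains little from being split in $k$ parts can be replaced by its mean and a constant offset. We show that $O(D)$ random hyperplane hashes [8] produce such cells. The proof uses the chain rule for mutual information, as in correlation rounding [24]. Boedihardjo, Strohmer and Vershynin [6] also build private synthetic data from cell means, with a similar logarithmic rate for marginals.

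**The local lower bound.** We hide parities, which are hard to find in the local model [20]. Each center guesses the integer partial sums of these parities. This idea comes from the Merlin–Arthur protocol for inner product [1] and its use in the hardness of closest pair problems [25, 2].

## 2 Preliminaries

We write $\log$ for the base 2 logarithm, $a_+=\max\{a,0\}$, and $\mathrm{OPT}_S$ for the least cost of $k$ centers. For a weighted set $P$ and a function $f$, we write $P(f)$ for the weighted sum of $f$ over $P$. Thus $\mathrm{cost}_P(C)=P(\mathrm{dist}(\cdot,C)^2)$. A database has unit weights. As usual, we ignore the rounding of real numbers.

### 2.1 Differential privacy

**Definition 2.1** ([12])**.** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all databases $S,S'$ that differ in one entry. We omit $\delta$ when it is zero.*

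In the local model, user $i$ holds $x_i$. Her messages depend only on $x_i$, her own coins, and the public transcript so far. A protocol is $(\varepsilon,\delta)$-locally private (LDP) if its whole transcript is $(\varepsilon,\delta)$-differentially private. In a *fully interactive* protocol, users may speak any number of times, in an adaptively chosen order.

We use private clustering with constant multiplicative error. This was first achieved in [19], and we need the following later versions.

**Theorem 2.2** ([17, 7])**.** *There are a constant $\gamma_0$ and a polynomial time $\varepsilon$-differentially private algorithm that, with probability $0.9$, finds $k$ centers $Y$ with $\mathrm{cost}_S(Y)\le\gamma_0\mathrm{OPT}_S+\eta_0$, where $\eta_0=\mathrm{poly}(k,d,\log n)/\varepsilon$. The same holds for a one-round $\varepsilon$-LDP protocol, with $\eta_0$ multiplied by $\sqrt n$.*

### 2.2 Ring-SIS

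Let $\lambda\ge4$ be a power of two, and let $q$ be the least prime above $\lambda^8$ with $q\equiv5\pmod 8$. Put $h=\lceil\log q\rceil$ and $m=4h$. Let $R=\mathbb Z[X]/(X^\lambda+1)$ and $R_q=R/qR$. We write $\|\cdot\|_\infty$ for the largest absolute value of a coefficient.

In the problem $\text{Ring-SIS}_\lambda$, the input is a uniformly random $a\in R_q^{m+1}$. The goal is to find a nonzero $z\in R^{m+1}$ with $\|z\|_\infty\le\lambda^3$ and $\langle a,z\rangle=0$ in $R_q$.

**Assumption 2.3.** *For every $\zeta\in(0,1)$ and all sufficiently large $\lambda$, no (possibly non-uniform) algorithm with running time $2^{\lambda^{1-\zeta}}$ solves $\text{Ring-SIS}_\lambda$ with probability $2^{-\lambda^{1-\zeta}}$.*

Ring-SIS is at least as hard as approximating shortest vectors in worst-case ideal lattices within a polynomial factor [21, 23]. The best algorithms we know for it take time $2^{\Omega(\lambda)}$.

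### 2.3 Short PCPs

**Theorem 2.4** ([4, 10, 26])**.** *There are a constant $\kappa>0$ and a polynomial time map from Boolean circuits $\Psi$ of size $s$ to 3-CNF formulas $\varphi$ with $s\cdot\mathrm{polylog}(s)$ clauses, together with polynomial time algorithms $\mathrm{Enc}$ and $\mathrm{Dec}$, such that:*

1. *$\mathrm{Enc}$ maps every input accepted by $\Psi$ to a satisfying assignment of $\varphi$.*
2. *$\mathrm{Dec}$ maps every assignment that violates at most a $\kappa$ fraction of the clauses to an input accepted by $\Psi$.*

This is the quasi-linear assignment tester of Dinur [10], which builds on [4]. It is applied to a circuit that accepts exactly the encodings, under Spielman's code [26], of the inputs accepted by $\Psi$. The algorithm $\mathrm{Dec}$ is the decoder of that code.

## 3 Hardness of private coresets – the centralized setting

We first show that a coreset preserves piecewise linear convex functions. We then deduce that a coreset of satisfying assignments reveals a nearly satisfying assignment. Finally, we build formulas for which a private algorithm cannot find one.

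### 3.1 From centers to convex functions

Let $e_d$ be the last coordinate vector. A *$k$-piece function* has the form
$$f(p)=\max_{j\le k}\,(\langle v_j,p\rangle+b_j),\qquad \|v_j\|\le1,\quad v_j\perp e_d,\quad |b_j|\le1 .$$
For such an $f$, let $C_f$ consist of the centers $c_j=v_j/8+h_je_d$, where $h_j\in[0,1]$ is chosen so that $\|c_j\|^2=\frac12-\frac{b_j}4$. These centers lie in the unit ball. Expanding $\|p-c_j\|^2$ gives, for every $p\in\mathbb R^d$,
$$\left|\mathrm{dist}(p,C_f)^2-\left(\|p\|^2+\tfrac12-\tfrac14f(p)\right)\right|\le2|p_d| . \tag{1}$$

**Lemma 3.1.** *Let $k\ge2$, let all points of $S$ be orthogonal to $e_d$, and let $P$ be a $(k,\alpha,\alpha n)$-coreset of $S$. Put $E=5\alpha n$. Then $|P(1)-n|\le2E$, and $|P(f)-S(f)|\le16E$ for every $k$-piece function $f$.*

*Proof.* Write $\nu=P-S$. Centers in the unit ball have cost at most $4n$ on $S$, so they satisfy $|\nu(\mathrm{dist}(\cdot,C)^2)|\le E$.

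The set $C=\{0\}$ gives $|\nu(\|p\|^2)|\le E$. Averaging over $C=\{e_d\}$ and $C=\{-e_d\}$ gives $|\nu(\|p\|^2+1)|\le E$. Hence $|\nu(1)|\le2E$ and $|\nu(\|p\|^2+\frac12)|\le E$.

The set $C=\{e_d,-e_d\}$ gives $|\nu(\|p\|^2+1-2|p_d|)|\le E$. Since $p_d=0$ on $S$, we get $P(|p_d|)\le E$. As the weights are nonnegative, (1) now gives $\frac14|\nu(f)|\le E+E+2E$. $\square$

### 3.2 Extracting an assignment from a coreset

Let $\varphi$ be a 3-CNF formula with $M$ clauses, where $3M<d$. Each clause has three slots, and variables may repeat. Let $n_i\ge1$ be the number of slots that contain variable $i$, so $\sum_in_i=3M$. We embed a $\pm1$ assignment $a$ as the unit vector $x(a)$ with
$$x(a)_i=a_i\sqrt{n_i/(3M)},$$
padded with zeros to dimension $d$. The *rounding* of $p\in\mathbb R^d$ is the assignment given by the signs of its coordinates.

**Lemma 3.2.** *Let $k\ge 2$ and $\alpha\le1/20$. Let $S$ consist of embeddings of satisfying assignments of $\varphi$, and let $P$ be a $(k,\alpha,\alpha n)$-coreset of $S$. Then the rounding of some point of $P$ violates at most a fraction $15000\cdot\max\{\alpha,\sqrt{M/D}\}$ of the clauses.*

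*Proof.* Given $p\in\mathbb R^d$, assign to a slot that contains variable $i$ the value $\pm p_i\sqrt{3M/n_i}$, using the sign of its literal. Let $u^c(p)\in\mathbb R^3$ list the values in clause $c$. Define
$$\Phi(u)=\sum_{r=1}^3\big||u_r|-1\big|+(-1-u_1-u_2-u_3)_+,\qquad \bar\Phi(p)=\frac1M\sum_c\Phi(u^c(p)).$$
The function $\bar\Phi$ is nonnegative and vanishes on $S$. If the rounding of $p$ violates $c$, then all entries of $u=u^c(p)$ are at most zero, and so
$$\Phi(u)\ge\sum_r(1+u_r)+\Big(-1-\sum_ru_r\Big)=2 .$$
Thus the rounding of $p$ violates at most a fraction $\bar\Phi(p)/2$ of the clauses.

Call $g(u)=(\langle w,u\rangle+b)_+$ a *hinge* if $w\in[-1,1]^3$ and $|b|\le1$. We have
$$\big||s|-1\big|=2(s-1)_++2(-s-1)_+-s_+-(-s)_++1 .$$
So $\Phi$ is a linear combination of hinges whose coefficients have absolute values summing to $22$.

Fix a hinge $g$, and let $\ell=\min\{M,\lfloor\log k\rfloor\}$. For a set $J$ of at most $\ell$ clauses,
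$$\sum_{c\in J}g(u^c(p))=\max_{J'\subseteq J}\sum_{c\in J'}\big(\langle w,u^c(p)\rangle+b\big). \tag{2}$$
This is a maximum of at most $k$ affine functions of $p$. Let $m_i\le n_i$ count the slots in $J$ that contain variable $i$. The squared norm of each gradient in (2) is at most
$$\sum_im_i^2\cdot\frac{3M}{n_i}\le3M\sum_im_i\le9M\ell .$$
Each constant term has absolute value at most $\ell\le3\sqrt{M\ell}$. Hence (2) is $3\sqrt{M\ell}$ times a $k$-piece function. By Lemma 3.1, its sums over $P$ and over $S$ differ by at most $48E\sqrt{M\ell}$.

Partition the clauses into at most $2M/\ell$ such sets $J$. Summing over these sets and over the hinges,
$$P(\bar\Phi)\le22\cdot\frac1M\cdot\frac{2M}\ell\cdot48E\sqrt{M\ell}=10560\,\alpha n\sqrt{M/\ell}.$$
The weights of $P$ are nonnegative and sum to at least $n-2E\ge n/2$. So some $p\in P$ has $\bar\Phi(p)/2\le10560\,\alpha\sqrt{M/\ell}$. Finally, $\alpha\sqrt{M/\ell}\le\max\{\alpha,\sqrt{2M/D}\}$. $\square$

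### 3.3 Short signatures for the users

Throughout this subsection $\lambda$ is sufficiently large. Let $\mathcal T\subseteq R$ be the set of the $2^{\lambda/2}$ polynomials of degree less than $\lambda/2$ with coefficients in $\{0,1\}$. We call them *tags* and identify them with integers through binary expansion.

Since $q\equiv5\pmod8$, its multiplicative order modulo $2\lambda$ is $\lambda/2$. So both irreducible factors of $X^\lambda+1$ modulo $q$ have degree $\lambda/2$. In particular, the difference of two distinct tags is invertible in $R_q$.

For $y\in R_q$, let $\mathrm{bits}(y)\in R^h$ be its coefficientwise binary expansion, so that $y=\sum_{j=0}^{h-1}2^j\,\mathrm{bits}(y)_j$. Put $\beta=\lambda^3/2$. A *key* is a triple $(a,b,u)\in R_q^m\times R_q^h\times R_q$. A *signature* for the tag $t$ is a pair $(z,y)\in R^m\times R_q$ with $\|z\|_\infty\le\beta$ and
$$\langle a,z\rangle+\langle b,\mathrm{bits}(y)\rangle+ty=u . \tag{3}$$
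Checking a signature takes $O(\log\lambda)$ multiplications in $R_q$. With fast multiplication, this is a circuit of size $\lambda\cdot\mathrm{polylog}(\lambda)$.

---
**Algorithm** `Setup`

**Input:** A tag $t^*$, and uniformly random $(a,u)\in R_q^{m+1}$.

1. Choose a uniformly random matrix $W\in\mathcal T^{m\times h}$, with columns $W_0,\dots,W_{h-1}$.
2. Let $b_j=\langle a,W_j\rangle-2^jt^*$ for every $j$.
3. Output the key $(a,b,u)$ and the trapdoor $W$.

---

**Lemma 3.3.** *For every $t^*$, algorithm `Setup` has the following properties.*

1. *The key is within total variation distance $2^{-\lambda}$ of uniform.*
2. *Every tag $t\ne t^*$ has a signature. Given $W$, a uniformly random one can be sampled by repeating a polynomial time trial that succeeds with probability at least $1/2$.*
3. *Given $W$, any signature for $t^*$ yields a solution to the $\text{Ring-SIS}_\lambda$ instance $(a,u)$.*

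*Proof.* Distinct vectors in $\mathcal T^m$ differ in some coordinate by an invertible element. So the maps $w\mapsto\langle a,w\rangle$ form a universal hash family on $\mathcal T^m$. Apply the leftover hash lemma to each column. The distance in item 1 is at most $\frac h2\sqrt{q^\lambda/2^{m\lambda/2}}\le h2^{-h\lambda/2}\le2^{-\lambda}$.

Next, put $e=z+W\,\mathrm{bits}(y)$, and note that $\|e-z\|_\infty\le h\lambda$. Equation (3) becomes
$$\langle a,e\rangle+(t-t^*)y=u .$$
For $t=t^*$, the vector $(e,-1)$ solves the instance $(a,u)$, because $\beta+h\lambda\le\lambda^3$. This proves item 3.

For $t\ne t^*$, every $e\in R^m$ determines $y=(t-t^*)^{-1}(u-\langle a,e\rangle)$, and then $z$. This is a bijection between $R^m$ and the solutions of (3) with no bound on $z$. The signatures correspond to a set that contains the box $\|e\|_\infty\le\beta-h\lambda$ and is contained in the box $\|e\|_\infty\le\beta+h\lambda$. Draw $e$ uniformly from the larger box, and accept if $\|z\|_\infty\le\beta$. An accepted sample is a uniform signature. The acceptance probability is at least $1-2mh\lambda^2/\beta\ge1/2$. $\square$

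### 3.4 The reduction

**Theorem 3.4.** *There are constants $c_0,\alpha_0>0$ such that the following holds. Let $\alpha\le\alpha_0$, $k\ge2$ and $d\ge D$. Let $\lambda$ be the largest power of two below $D/\log^{c_0}D$, and let $n<2^{\lambda/2}$. Suppose that a $(1,\frac1{3n})$-differentially private algorithm $\mathcal A$ runs in time $\tau$ and outputs a $(k,\alpha,\alpha n)$-coreset with probability $2/3$. Then $\text{Ring-SIS}_\lambda$ can be solved in time $\mathrm{poly}(\tau,n,d)$ with probability at least $\frac1{10n}$.*

*Proof.* Given a key, let $\Psi$ accept $(t,\sigma)$ if $1\le t\le n$ and $\sigma$ is a signature for $t$. Theorem 2.4 turns $\Psi$ into a formula with $M\le\lambda\cdot\mathrm{polylog}(\lambda)$ clauses. Choose $c_0$ so that $M\le D/\log D$. Since $D\ge\alpha_0^{-2}$, we can choose $\alpha_0$ so that $\lambda$ is large, $3M<d$, and the fraction in Lemma 3.2 is at most $\kappa$.

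Say that a set $P$ *signs* $t$ if $\mathrm{Dec}$ maps the rounding of some point of $P$ to an accepted pair $(t,\sigma)$. Consider the following experiment.

> Generate a key by `Setup` with $t^*=0$. Draw independent uniform signatures $\sigma_1,\dots,\sigma_n$ for the tags $1,\dots,n$. Let $S$ have $t$-th entry $x(\mathrm{Enc}(t,\sigma_t))$. Let $S^{(t)}$ be $S$ with its $t$-th entry replaced by the origin.

By Lemma 3.2, $\mathcal A(S)$ signs some $t\in[n]$ with probability at least $2/3$. Apply differential privacy for each fixed key and list of signatures, and then average. This gives
$$\frac1n\sum_{t=1}^n\Pr[\mathcal A(S^{(t)})\text{ signs }t]\ge e^{-1}\left(\frac2{3n}-\frac1{3n}\right)\ge\frac1{9n}. \tag{4}$$

Now let $(a,u)$ be a Ring-SIS instance. Choose $t\in[n]$ uniformly and run `Setup` with $t^*=t$. Use the trapdoor to sample signatures for all other tags in $[n]$, with at most $2\lambda$ trials each. Build $S^{(t)}$ and run $\mathcal A$ on it. If the output signs $t$, item 3 of Lemma 3.3 gives a solution.

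By item 1, the key used here is within distance $2^{1-\lambda}$ of the key in the experiment. Given the key, the signatures for tags other than $t$ are independent and uniform in both cases, unless the sampler fails. By (4), the success probability is therefore at least
$$\frac1{9n}-2^{1-\lambda}-n2^{-2\lambda}\ge\frac1{10n}. \qquad\square$$

*Proof of Theorem 1.2.* Such an algorithm would solve $\text{Ring-SIS}_\lambda$ in time $2^{O(D^{1-\zeta})}$ with probability $2^{-O(D^{1-\zeta})}$. Since $\lambda=D/\mathrm{polylog}(D)$, this contradicts Assumption 2.3 with parameter $\zeta/2$ once $D$ is large. All centers used in the proof lie in the unit ball. $\square$

*Proof of Corollary 1.4.* For item 1, take $\log k=\lceil\alpha^{-A}\rceil$, $d=\lceil D\rceil$ and $n=\lceil(Fd^A/\alpha)^{1/\zeta}\rceil$. The additive error is then at most $\alpha n$. Also $\log F\le2D\alpha^\zeta=O(D^{1-\zeta/(A+2)})$. So $n$ and the running time are both $2^{O(D^{1-\zeta/(A+2)})}$, which contradicts Theorem 1.2 as $\alpha\to0$.

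For item 2, the upper bound is Theorem 1.3 with $\alpha$ chosen so that $k^{O(1/\alpha^2)}\le n^{0.1}$. For the lower bound we may assume $\zeta<1/2$. Then $D=(\log n)^{1+2\zeta}\log k\le d$ for large $n$, and $\mathrm{poly}(n)\le2^{D^{1-\zeta/2}}$. $\square$

## 4 A matching algorithm

In this section we prove Theorem 1.3. Let $\theta$ be a sufficiently small constant multiple of $\alpha$, and put
$$B=\lceil\pi\theta^{-2}\ln k\rceil,\qquad G=\lceil\theta^{-4}k^2(d+2)\ln(100n)\rceil .$$

---
**Algorithm** `Hashed-Coreset`

**Input:** A database $S$ in the unit ball, and parameters $k,\alpha,\varepsilon$.

1. Obtain centers $Y$ from Theorem 2.2 with privacy parameter $\varepsilon/2$, and project them onto the unit ball.
2. For a point $x$, let $y(x)$ be its nearest center. Let $r(x)$ be the smallest number in $\{2^{-i}:-1\le i\le\lceil\log n\rceil\}$ that is at least $\|x-y(x)\|$. The *ring* of $x$ is $(y(x),r(x))$. Extend $(x-y(x))/r(x)$ by a nonnegative coordinate to a unit vector $\hat x\in\mathbb R^{d+1}$.
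3. Draw $G$ independent partitions. For each, choose $\ell\in\{0,\dots,B-1\}$ uniformly, and choose standard Gaussian vectors $g_1,\dots,g_\ell$. The *cell* of $x$ is determined by its ring and the signs of $\langle g_1,\hat x\rangle,\dots,\langle g_\ell,\hat x\rangle$.
4. For every possible cell $A$ of every partition, let $w_A=|S\cap A|/G$ and $s_A=\frac1G\sum_{x\in S\cap A}x$. Let $Q=\sum_{x\in S}\|x\|^2$. Release all these values with Laplace noise of scale $4(2+\sqrt d)/\varepsilon$ in each coordinate.
5. Let $\tilde w_A$ be the positive part of the noisy $w_A$. Let $\tilde\mu_A$ be the noisy $s_A$ divided by $\tilde w_A$ and projected onto the unit ball, or $0$ if $\tilde w_A=0$. Let $\tilde\Delta$ be the noisy $Q$ minus $\sum_A\tilde w_A\|\tilde\mu_A\|^2$, clipped to $[0,n]$.
6. Output the points $\tilde\mu_A$ with weights $\tilde w_A$. For $i=1,\dots,J=\lceil k/\theta\rceil$, also output the point $R_ie_1$ with weight $\tilde\Delta/(JR_i^2)$, where $R_i=(3/\theta)^i$.

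---

The last $J$ points lie outside the unit ball. They represent the constant offset $\tilde\Delta$.

One user contributes a vector of $\ell_1$ norm at most $2+\sqrt d$ to Step 4. So the algorithm is $\varepsilon$-differentially private, by the Laplace mechanism and composition. In the local model, every user adds the noise to her own contribution, in a second round.

For the utility analysis, fix $Y$ and assume that Step 1 succeeded. Let $V=\sum_{x\in S}r(x)^2$. For every set $C$ of at most $k$ centers,
$$V\le4\,\mathrm{cost}_S(Y)+1\le4\gamma_0\,\mathrm{cost}_S(C)+4\eta_0+1 . \tag{5}$$

**Notation.** Consider one partition and a coloring $\chi$ of the database with $k$ colors. Let $\mu(x)$ be the mean of the data points in the cell of $x$. Let $\mu'(x)$ be the mean of those among them that have the color of $x$. Define $\mathrm{Gain}(\chi)=\sum_{x\in S}\|\mu'(x)-\mu(x)\|^2$. Note that $\mathrm{Gain}(\chi)\le\sum_x\|x-\mu(x)\|^2\le V$.

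**Lemma 4.1.** *For every fixed coloring $\chi$, a random partition satisfies $\mathbb E[\mathrm{Gain}(\chi)]\le\theta^2V$.*

*Proof.* Fix a ring with radius $r$, and let $X$ be a uniformly random data point in it. Draw $g_1,\dots,g_B$ and let $b_i=\mathrm{sign}\langle g_i,\hat X\rangle$. For any fixed $g_1,\dots,g_B$, the chain rule and Pinsker's inequality give
$$\ln k\ge\sum_{\ell<B}I(\chi(X);b_{\ell+1}\mid b_{\le\ell})\ge\frac12\sum_{\ell<B}\mathbb E\Big(\mathbb E[b_{\ell+1}\mid b_{\le\ell},\chi(X)]-\mathbb E[b_{\ell+1}\mid b_{\le\ell}]\Big)^2. \tag{6}$$

Consider two distributions on unit vectors, with means $v$ and $v'$. Let $\psi(g)$ be the difference between their expectations of $\mathrm{sign}\langle g,\cdot\rangle$. Every unit vector $\hat x$ satisfies $\mathbb E_g[g\,\mathrm{sign}\langle g,\hat x\rangle]=\sqrt{2/\pi}\,\hat x$. So Bessel's inequality gives $\mathbb E_g[\psi(g)^2]\ge\frac2\pi\|v-v'\|^2$.

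Apply this to $g_{\ell+1}$, which is independent of the partition given by the first $\ell$ signs. Denote the means in that partition by $\mu_\ell$ and $\mu'_\ell$. Taking expectations in (6),
$$\ln k\ge\frac1{\pi r^2}\sum_{\ell<B}\mathbb E\|\mu'_\ell(X)-\mu_\ell(X)\|^2 .$$
Averaging over $\ell$ and summing over the rings gives $\mathbb E[\mathrm{Gain}(\chi)]\le\pi V\ln k/B$. $\square$

**Claim 4.2.** *Fix a partition and centers $C$, and let $\chi_C$ color each point by its nearest center. Put $\mathrm{proxy}(C)=\sum_x\|x-\mu(x)\|^2+\sum_x\mathrm{dist}(\mu(x),C)^2$. Then*
$$\mathrm{cost}_S(C)\le\mathrm{proxy}(C)\le(1+\theta)\,\mathrm{cost}_S(C)+\frac3\theta\,\mathrm{Gain}(\chi_C).$$

*Proof.* The proxy is the cost of sending each whole cell to the center nearest its mean. This gives the first inequality. For the second, let $c(x)$ be the center nearest to $x$. Then
$$\mathrm{cost}_S(C)=\sum_x\|x-\mu'(x)\|^2+\sum_x\|\mu'(x)-c(x)\|^2,$$
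$$\sum_x\|x-\mu(x)\|^2=\sum_x\|x-\mu'(x)\|^2+\mathrm{Gain}(\chi_C).$$
Combine these with $\|\mu-c\|^2\le(1+\theta)\|\mu'-c\|^2+(1+\frac1\theta)\|\mu-\mu'\|^2$. $\square$

*Proof of Theorem 1.3.* Let $N=O(Gk2^B\log n)$ be the number of possible cells. Let $\xi=\Theta(d\log(Nd)/\varepsilon)$ in the centralized model, and $\sqrt n$ times this in the local model.

If $n<N\xi/\theta$, we simply output the origin with weight $n$. This is a $(k,\alpha,2n/\alpha)$-coreset, which is within the stated bound. Otherwise $N\le n$, and we run `Hashed-Coreset` in time $\mathrm{poly}(n,d)$. Consider two events.

> **Event $E_1$:** For every $C$, the average of $\mathrm{Gain}(\chi_C)$ over the $G$ partitions is at most $2\theta^2V$.
>
> **Event $E_2$:** The noise in every $w_A$, every $s_A$, and $Q$ has Euclidean norm at most $\xi$.

With ties broken by index, $\chi_C$ is determined by at most $k^2$ halfspaces. So there are at most $(n+1)^{(d+1)k^2}$ such colorings. Lemma 4.1, Hoeffding's inequality and a union bound give $\Pr[E_1]\ge0.99$. Tail bounds for Laplace variables and their sums give $\Pr[E_2]\ge0.99$. Assume both events, and fix $C$.

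*The exact summary.* Let $\mu_A$ be the mean of the data in $A$, or $0$ if there is none. Let $\Delta=Q-\sum_Aw_A\|\mu_A\|^2$. The average proxy is $\Delta+\sum_Aw_A\,\mathrm{dist}(\mu_A,C)^2$. By Claim 4.2, Event $E_1$ and (5), it is within $O(\theta)\,\mathrm{cost}_S(C)+O(\eta_0+1)$ of $\mathrm{cost}_S(C)$.

*The noise.* By Event $E_2$, $|\tilde w_A-w_A|\le\xi$ and $\tilde w_A\|\tilde\mu_A-\mu_A\|\le2\xi$. Hence $|\tilde\Delta-\Delta|=O(N\xi)$. Let $s=\mathrm{dist}(0,C)$, and note that
$$s^2\le2+2\,\mathrm{cost}_S(C)/n . \tag{7}$$
On the unit ball, $\mathrm{dist}(\cdot,C)^2$ is at most $(s+1)^2$ and is $2(s+1)$-Lipschitz. So replacing $(w_A,\mu_A)$ by $(\tilde w_A,\tilde\mu_A)$ changes the total by $O(N\xi(s+1)^2)$. By (7) and $n\ge N\xi/\theta$, this is $O(N\xi)+O(\theta)\,\mathrm{cost}_S(C)$.

*The offset.* Since $\mathrm{dist}(R_ie_1,C)\le R_i+s$, the last $J$ points cost at most $(1+\theta s)^2\tilde\Delta$. By (7) and $\tilde\Delta\le n$, this is at most $(1+O(\theta))\tilde\Delta+O(\theta)\,\mathrm{cost}_S(C)$.

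In the other direction, the intervals $[\theta R_i,2R_i]$ are disjoint, so at most $k$ of them contain the norm of a center. For every other $i$ we have $\mathrm{dist}(R_ie_1,C)\ge(1-\theta)R_i$. Thus the last $J$ points cost at least $(1-\theta)^3\tilde\Delta$.

Since $\Delta$ is at most the average proxy, the total error is $O(\theta)\,\mathrm{cost}_S(C)+O(\eta_0+N\xi)$. The theorem follows because $2^B=k^{O(1/\alpha^2)}$. $\square$

## 5 An unconditional lower bound – the distributed setting

In this section we prove Theorem 1.5. We first bound the ability of a protocol to detect a hidden distribution. The argument uses the product form of transcript probabilities, as in [11, 18].

### 5.1 Fully interactive protocols

**Lemma 5.1.** *Let $Q_0$ and $(Q_y)_y$ be distributions on a finite set, where the index $y$ is random. Suppose that $\mathbb E_y(\mathbb E_{Q_y}\psi-\mathbb E_{Q_0}\psi)^2\le\rho^2$ for every function with $|\psi|\le1$. Let $\Pi_0$ and $\Pi_y$ be the transcript distributions of an $\varepsilon$-LDP protocol, $\varepsilon\le1$, on $n$ independent samples from $Q_0$ and from $Q_y$. Then*
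$$\mathbb E_y\,\mathrm{KL}(\Pi_0\|\Pi_y)\le4n\varepsilon^2\rho^2 .$$

*Proof.* The probability, or density, of a transcript $\omega$ has the form $\prod_ip_i(\omega,x_i)$. Privacy implies that $\phi_{i,\omega}=p_i(\omega,\cdot)/\mathbb E_{Q_0}p_i(\omega,\cdot)$ takes values in $[e^{-\varepsilon},e^\varepsilon]$. Put $a_i(\omega,y)=\mathbb E_{Q_y}\phi_{i,\omega}-1$. Then
$$\Pi_y(\omega)=\Pi_0(\omega)\prod_i(1+a_i).$$

Now $\Pi_0\cdot(1+a_i)$ is the transcript distribution when only user $i$ is drawn from $Q_y$. Hence $\mathbb E_{\Pi_0}a_i=0$. Since $a-\ln(1+a)\le a^2$ for $a\ge e^{-1}-1$,
$$\mathrm{KL}(\Pi_0\|\Pi_y)=\sum_i\mathbb E_{\Pi_0}[a_i-\ln(1+a_i)]\le\sum_i\mathbb E_{\Pi_0}a_i^2 .$$
For every fixed $\omega$ we have $|\phi_{i,\omega}-1|\le2\varepsilon$, and so $\mathbb E_ya_i^2\le4\varepsilon^2\rho^2$. $\square$

### 5.2 Hidden parities that change the cost

Let $T$ be the largest multiple of $8$ with $T^{-3/2}\ge3200\alpha$. Let $L$ be the largest even integer with $T^L<k$. For small $\alpha$ and large $k$ we have $T\ge40$, $L\ge3T$ and $TL<d$.

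A Hamming ball of radius $L/10$ in $\mathbb F_2^L$ has at most $2^{0.47L}$ points. By the Gilbert–Varshamov argument, there is a linear code $\mathcal C\subseteq\mathbb F_2^L$ of dimension $L/2$ whose dual has distance more than $L/10$.

Let $U$ be the uniform distribution on $\{\pm1\}^{L\times T}$. The secret $y=(y_1,\dots,y_L)$ consists of independent uniform subsets of $[T]$ of size $T/2$. Define
$$z_i(x)=\frac12\sum_{t\in y_i}x_{it}.$$
Each $z_i$ is an integer, and $(-1)^{z_i}=\prod_{t\in y_i}x_{it}$. Let $U_y$ be $U$ conditioned on $z(x)\bmod2\in\mathcal C$. Its density with respect to $U$ is
$$\sum_{w\in\mathcal C^\perp}\ \prod_{i:w_i=1}\ \prod_{t\in y_i}x_{it}. \tag{8}$$

**Claim 5.2.** *If $|\psi|\le1$, then $\mathbb E_y(\mathbb E_{U_y}\psi-\mathbb E_U\psi)^2\le2^{-TL/40}$.*

*Proof.* By (8), the difference is a sum of fewer than $2^{L/2}$ Fourier coefficients of $\psi$. The index of each is uniform over at least $\binom T{T/2}^{L/10}\ge2^{TL/20}$ sets. Parseval's identity and Cauchy–Schwarz bound the expectation by $2^{L-TL/20}\le 2^{-TL/40}$. $\square$

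Let $Z$ be the set of integer vectors $a\in[-T/4,T/4]^L$ with $a\bmod2\in\mathcal C$ and $\|a\|^2\le TL$. Then $0\in Z$ and $|Z|\le T^L<k$. Define
$$H_y(x)=\max_{a\in Z}\big(2\langle z(x),a\rangle-\|a\|^2\big)=\|z(x)\|^2-\mathrm{dist}(z(x),Z)^2 .$$

**Claim 5.3.** *For every $y$ we have $\mathbb E_{U_y}H_y-\mathbb E_UH_y\ge L/40$.*

*Proof.* By (8), any two rows of $x$ are independent and uniform under $U_y$. So $W=\|z\|^2$ has mean $TL/8$ and variance at most $3LT^2/64$ under both distributions. It remains to compare the expectations of $\mathrm{dist}(z,Z)^2$.

Under $U$, the word $z\bmod2$ is uniform. It is within distance $L/10$ of $\mathcal C$ with probability at most $2^{-0.03L}\le1/2$. Hence $\mathbb E_U\,\mathrm{dist}(z,Z)^2\ge L/20$.

Under $U_y$ we have $z\in Z$ unless $W>TL$. In that case
$$\mathrm{dist}(z,Z)^2\le W\le\frac{W^2}{TL}\le\frac{64}{49}\cdot\frac{(W-\mathbb EW)^2}{TL}.$$
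Hence $\mathbb E_{U_y}\mathrm{dist}(z,Z)^2\le3T/49\le L/40$. $\square$

*Proof of Theorem 1.5.* Identify $x$ with the unit vector $x/\sqrt{TL}$, padded with zeros. As functions of this vector, the pieces of $H_y$ have gradients of norm at most $T^{3/2}L$. Their constant terms have absolute value at most $TL$. So $f_y=H_y/(T^{3/2}L)$ is a nonnegative $(k-1)$-piece function.

Let $C_y=C_{f_y}\cup\{-e_d\}$. By (1), the point $x$ has cost $\frac32-\frac14f_y(x)$, since its squared distance to $-e_d$ is $2$. By Claim 5.3, the expected costs under $U$ and $U_y$ differ by at least $T^{-3/2}/160\ge20\alpha$.

Put $K=2^{TL/80}/10$ and $p=\min\{1,K/(\varepsilon\sqrt n)\}$. For large $k$ we have $pn\ge80/\alpha^2$. Let $Q_0$ draw from $U$ with probability $p$, and output $-e_d$ otherwise. Define $Q_y$ from $U_y$ in the same way. Lemma 5.1 and Claim 5.2 give
$$\mathbb E_y\,\mathrm{KL}(\Pi_0\|\Pi_y)\le4n\varepsilon^2p^22^{-TL/40}\le0.04 . \tag{9}$$

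Suppose that $\eta\le\alpha pn$, and fix $y$. Under either distribution, $\mathrm{cost}_S(C_y)$ has mean at most $2pn$ and variance at most $4pn$. By Chebyshev's inequality it is within $\alpha pn$ of its mean with probability $0.95$. So $F(C_y)$ is within $5\alpha pn$ of that mean with probability at least $0.6$.

The two means differ by at least $20\alpha pn$. Hence $\Pi_0$ and $\Pi_y$ are at total variation distance at least $0.2$. Pinsker's inequality gives $\mathrm{KL}(\Pi_0\|\Pi_y)\ge0.08$ for every $y$, contradicting (9).

Therefore $\eta>\alpha\min\{n,K\sqrt n/\varepsilon\}$. The theorem follows because $TL=\Theta(\alpha^{-2/3}\log k/\log(1/\alpha))$. $\square$

## 6 Coresets with negative weights

In this section we prove Theorem 1.6. Each user shrinks her point and hides it in Gaussian noise, and the signed weights undo both operations by extrapolation. This is in the spirit of private query release by polynomial approximation [28].

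Let $A$ be a large constant. Put $\sigma=A\log\log n/\log n$ and $t=\lceil12/\sigma\rceil$. For $0\le i\le t$ let $\rho_i=i\sigma/(t\log n)$. Let $a_0,\dots,a_t$ be the Lagrange coefficients, so that $\sum_ia_if(\rho_i)=f(1)$ for all polynomials $f$ of degree at most $t$. Then
$$\sum_i|a_i|\le\Lambda:=(t+1)\left(\frac{t\log n}\sigma\right)^t=n^{O(1/A)}.$$

Let $N=\lceil8\ln\Lambda\rceil$, and define the polynomial
$$p(s)=\Pr[\mathrm{Bin}(N,s)\ge N/2]=\sum_{j=1}^Np_js^j .$$
It satisfies $p(1)=1$, $p'(1)=0$ and $\sum_j|p_j|\le3^N$. Markov's inequality gives $1-p(s)\le2(1-s)$. Hoeffding's inequality gives $p(s)\le1/\Lambda$ for $s\le1/4$.

---
**Algorithm** `Signed-Coreset`

1. A user holding $x$ draws uniform $i\in\{0,\dots,t\}$ and $j\in[N]$, and a standard Gaussian vector $g$.
2. She publishes the point $y=\rho_ix+\sigma\sqrt j\,g$ with weight $w=(t+1)Na_ip_j$.
3. The output consists of the $n$ published weighted points.

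---

*Proof of Theorem 1.6.* Given $i$ and $j$, the message is a Gaussian mechanism with sensitivity at most $2\sigma/\log n$ and standard deviation at least $\sigma$. It is $(1,\frac1{3n})$-differentially private for large $n$.

For centers $c,c'$ in the unit ball there are a unit vector $v$ and $b\in[-1,1]$ with
$$\mathrm{dist}(y,\{c,c'\})^2=\tfrac12\big(\|y-c\|^2+\|y-c'\|^2\big)-\|c-c'\|\cdot|\langle y,v\rangle-b| .$$
The quadratic part is estimated without bias, since $\mathbb E[w]=1$, $\mathbb E[wy]=x$, and $\mathbb E[w\|y\|^2]=\|x\|^2+\sigma^2d\,p'(1)=\|x\|^2$.

For the last term we use $|s|=\frac2\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}d\omega$. Put $s(\rho)=\rho\langle x,v\rangle-b$ and $m(\omega)=p(e^{-\sigma^2\omega^2/2})$. Then
$$\mathbb E\big[w\,|\langle y,v\rangle-b|\big]-|s(1)|=\frac2\pi\int_0^\infty\frac{\cos(\omega s(1))-m(\omega)\sum_ia_i\cos(\omega s(\rho_i))}{\omega^2}\,d\omega .$$
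For $\omega\ge2/\sigma$ we have $m(\omega)\le1/\Lambda$, so the numerator has absolute value at most $2$. For $\omega\le2/\sigma$ we have $1-m(\omega)\le\sigma^2\omega^2$. The Lagrange remainder formula then bounds the numerator by $\sigma^2\omega^2+\omega^{t+1}/(t+1)!$. The bias is therefore at most $3\sigma+(2e/(\sigma t))^t=O(\sigma)$ per user.

It remains to bound the fluctuations. We have $|w|\le n^{O(1/A)}$. So the sums of $w$, $wy$ and $w\|y\|^2$ over the users deviate from their means by at most $n^{1/2+O(1/A)}d$ in expectation. By symmetrization and the contraction inequality, the same bound holds for the sum of $w|\langle y,v\rangle-b|$, uniformly over $v$ and $b$. For large $A$ and $d\le n^{1/10}$, this is $o(\sigma n)$. Markov's inequality completes the proof. $\square$
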